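# A Short Proof of Corrected Accuracy Bounds for Sequential Kernel Regression from Dependent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Politis and Vasiliev (2013) stated non-asymptotic bounds for the duration, bias and mean square error of a Nadaraya–Watson estimator that is stopped when its denominator reaches a given level. We give a short proof of sharper bounds under their assumptions: a Hölder regression function, Hölder conditional densities of the regressors bounded below at the estimation point, conditionally centered noises with bounded conditional covariances, and a bounded kernel of sufficient order with a small enough bandwidth. The proof uses only Taylor's formula, conditioning and Wald's identities.

The original theorem is false as printed. We recover its duration and mean square error assertions after four corrections of constants, and show by examples that none can be omitted. Its bias assertion needs an additional term, which vanishes for all large $n$ if the bound on the noise variance is positive. The same argument treats the truncated estimator.

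**Keywords:** Kernel regression; Dependent observations; Stopping time; Wald's identities; Guaranteed accuracy.

**Subject Classifications:** 62G05; 62G08; 62L12.

## 1. INTRODUCTION

The subject of this paper is estimation of the value $\theta=f(x^0)$ from pairs $(Y_i,x_i)$ obeying

$$Y_i=f(x_i)+\delta_i,\qquad i\ge1. \tag{1.1}$$

Regressors and noises may be serially and mutually dependent, and stationarity is not required.

Stopping an estimator when its denominator reaches a prescribed level is a classical way to guarantee accuracy; see Borisov and Konev (1977). Arkoun (2010) used it for Gaussian autoregression with an indicator kernel, reweighting the last observation to make the denominator non-random. Delattre and Gaïffas (2010) studied kernel regression with martingale noises and a random sample size. Vasiliev (2014) developed a different, truncated modification of ratio estimators. The closest work is Politis and Vasiliev (2013), abbreviated PV, which allows signed kernels and correlated noises. We know no other proof of its main result, Theorem 3.1, or of the truncated version, Theorem 4.1. Our references to its formulas follow the authors' manuscript.

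Our goal is to prove both results simply and in a correct form. Three observations shorten the argument.

- One pathwise inequality gives the finiteness of the stopping time and its first two moments. The martingale convergence theorem, Kronecker's lemma and the quadratic inequality of PV are not needed.
- The responses are centered at $\theta$ before conditioning. This removes the auxiliary estimator of PV and the distinction between dependent and independent inputs.
- The noise is handled by one covariance estimate, valid for any stopping time. It serves both estimators without splitting on the size of the stopping time.

The tools are classical. From PV we keep the Taylor estimates, the Wald argument for the mean duration, the separation of short and long lags, and Chebyshev's inequality for truncation. Wald's identities for martingales are in Chow et al. (1965). Bounding the last summand by a stopped sum of squares is standard in renewal theory; see Gut (2009). Controlling the bias of a stopped ratio by the overshoot is known in regenerative simulation; see Meketon and Heidelberger (1982) and Bozzi (2026). The damping of correlations by a kernel window is discussed by Hart (1996). Our exponential estimate is of the kind used by Freedman (1975).

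The statements of PV cannot be proved literally. Several constants are misprinted, and the proof of the bias bound takes conditional expectations under a random denominator. Corollaries 3.1 and 4.1 state exactly what we recover.

Section 2 lists the assumptions. Sections 3 and 4 treat the sequential and truncated estimators. Section 5 gives the counterexamples, which the proofs do not use. Section 6 concludes, and Section 7 contains the proofs.

## 2. SETTING AND ASSUMPTIONS

Let $\mathcal F_i=\sigma(x_1,\dots,x_i)$, and let $f_{i-1}$ be the conditional density of $x_i$ given $\mathcal F_{i-1}$. We write $\chi(\cdot)$ for an indicator. The following assumptions are those of PV. In them $p,q\ge0$ are integers, $\gamma_f,\gamma_x\in(0,1]$, and all constants are positive and non-random.

**Assumption (f):** $|f^{(r)}(x^0)|\le C_{f,r}$ for $0\le r\le p$, and $|f^{(p)}(x)-f^{(p)}(y)|\le L_f|x-y|^{\gamma_f}$ for all $x,y$.

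**Assumption (X):** Almost surely, for all $i$, we have $f_{i-1}(x^0)\ge c_x^0$, $|f_{i-1}^{(r)}(x^0)|\le C_{x,r}$ for $0\le r\le q$, and $|f_{i-1}^{(q)}(x)-f_{i-1}^{(q)}(y)|\le L_x|x-y|^{\gamma_x}$ for all $x,y$.

**Assumption (Δ):** $E(\delta_i|\mathcal F_i)=0$ and $|E(\delta_i\delta_j|\mathcal F_{i\vee j})|\le\varphi(|i-j|)$, where $\varphi\ge0$ is non-increasing on $[0,\infty)$.

**Assumption (K):** $|K|\le\bar K$, $\int K=1$, and $\int z^rK(z)\,dz=0$ for $1\le r\le p+q$. Moreover, $K_s:=\int|z|^s|K(z)|\,dz<\infty$ for $0\le s\le q+\gamma_x+2(p+\gamma_f)$.

Let $C$ be a non-random bound for all the densities $f_{i-1}$ on the whole line. Its existence is not an extra assumption (compare Tsybakov, 2009, Chapter 1). Indeed, the Taylor polynomial of $f_{i-1}$ at $y$ differs from $f_{i-1}$ by at most $L_x/q!$ on $[y,y+1]$, so its $L_1$-norm there is at most $1+L_x/q!$. Equivalence of norms on polynomials of degree at most $q$ then bounds its value $f_{i-1}(y)$.

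For a bandwidth $h>0$ put

$$\kappa=\frac{L_xK_{q+\gamma_x}}{q!},\qquad a=c_x^0-\kappa h^{q+\gamma_x},\qquad A=C_{x,0}+\kappa h^{q+\gamma_x},$$

$$v=C\int K^2,\qquad \mu=\min(\bar K,\,CK_0h),$$

$$\beta=\frac{L_x}{q!}\sum_{r=1}^p\frac{C_{f,r}}{r!}K_{q+r+\gamma_x}h^{q+r+\gamma_x}+\frac{CL_f}{p!}K_{p+\gamma_f}h^{p+\gamma_f},$$

$$D=C\int K^2(z)\Big(\sum_{r=1}^p\frac{C_{f,r}}{r!}|hz|^r+\frac{L_f}{p!}|hz|^{p+\gamma_f}\Big)^2dz .$$

## 3. SEQUENTIAL ESTIMATION WITH GUARANTEED ACCURACY

### 3.1. The Procedure and Its Properties

**Definition 3.1.** Given $h,H>0$, let $k_i=K((x^0-x_i)/h)$ and $S_j=k_1+\dots+k_j$. The sequential plan is

$$\tau=\inf\{j\ge1:S_j\ge H\},\qquad f^*=\frac1{S_\tau}\sum_{i\le\tau}k_iY_i .$$

Fix any $l>0$. For $m,t>0$ define $u=u(m)\ge0$, $w=w(m,t)\ge0$ and $R(m,t)$ by

$$H^2u^2=Dhm,\qquad H^2w^2=\Big(\varphi(0)vh+2\mu^2\sum_{1\le r<l}\varphi(r)\Big)m+\mu\bar K\varphi(l)t^2,$$

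$$R(m,t)=\frac{\beta ht}{H}+u+w .$$

**Theorem 3.1.** *Let Assumptions (f), (X), (Δ) and (K) hold, and let $a>0$. Put*

$$m=\frac{H+\bar K}{ah},\qquad \rho=\sqrt{vhm},\qquad t=\frac{\rho+\sqrt{H^2+\rho^2}}{ah}.$$

*Then $\tau<\infty$ a.s., and:*

1. *the duration satisfies*
$$\frac H{Ah}\le E\tau\le m,\qquad E\tau^2\le t^2;$$
2. *the bias satisfies*
$$|Ef^*-\theta|\le\frac{\beta hm}{H}+\frac{\bar K}{H+\bar K}(u+w);$$
3. *the mean square error satisfies*
$$E(f^*-\theta)^2\le R^2(m,t).$$

The proof is in the Appendix.

### 3.2. Comparison with the Original Bounds

PV take $h=h_n\le1$ decreasing to zero with $nh_n\to\infty$, $H=H_n\uparrow\infty$ and $l=l_n$. Their condition $n\ge n_0$ means $a>0$. Their constants are

$$C_1=\frac1{q!}\sum_{r=1}^p\frac{C_{f,r}}{r!}K_{q+r+\gamma_x},\qquad C_2=\frac{C_{x,0}K_{p+\gamma_f}}{p!},\qquad C_3=C_{x,0}\int K^2,$$

$$C_4=4\bar K(p+2)\sum_{j=0}^{q+1}\sum_{r=0}^{p+1}\frac{C_{x,j}C_{f,r}^2}{j!\,(r!)^2}K_{\min(j,q+\gamma_x)+2\min(r,p+\gamma_f)},\qquad C_{x,q+1}=\frac{L_x}{q!}.$$

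We make four amendments.

- **(A1)** We set $\bar\beta=L_xC_1h^{q+1+\gamma_x}+L_fC_2h^{p+\gamma_f}$. The factors $L_x$ and $L_f$ are absent in PV.
- **(A2)** We choose $C_{x,0}$ to bound the densities everywhere, and take $C=C_{x,0}$. PV use this in their proof but assume it only at $x^0$.
- **(A3)** We set $\Lambda=C_{x,0}K_0\bar K$ in the formula for $\bar w$ below. PV print $K_0\bar K$, and in one term of the truncated bound $K_0$.
- **(A4)** We set $C_{f,p+1}=(p+1)L_f$. PV print $L_f/p!$.

These amendments change constants only and exclude no model.

Let $\gamma_\delta=0$ if $\varphi(r)=0$ for $r>0$, and let $\gamma_{x,\delta}=0$ if regressors and noises are independent. Otherwise the respective number equals 1. Put

$$H^2\bar w^2(m,t)=\varphi(0)C_3hm+\gamma_\delta\big[\varphi(0)\bar K^2l(1+3l)+2\Lambda h\big(\varphi(0)lm+\varphi(l)t^2\big)\big],$$

$$\bar V(m,t)=2\big(2C_3C_{f,0}^2+(1+\gamma_{x,\delta})C_4\big)\frac{hm}{H^2}+2(1+\gamma_{x,\delta})\bar w^2(m,t)+\frac{4\bar\beta^2h^2t^2}{H^2}.$$

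The radical in PV's $w_n$ is read as covering all four terms, in agreement with their (7.8). With $m$ as in Theorem 3.1 and $\bar\rho=(A/a)\sqrt{C_3hm}$, their bounds become

$$t_n=\frac{\bar\rho+\sqrt{H^2+\bar\rho^2+2\bar K^2hm}}{ah},\qquad b_n=\frac{\bar\beta hm}H+\bar w(m,t_n),\qquad V_n=\bar V(m,t_n).$$

**Corollary 3.1.** *Under the conditions of Theorem 3.1, with $h\le1$ and (A1)–(A4),*

$$\frac H{Ah}\le E\tau\le\frac{H+\bar K}{ah},\qquad E\tau^2\le t_n^2,\qquad E(f^*-\theta)^2\le V_n,$$

$$|Ef^*-\theta|\le b_n+\frac{\max(0,\bar Ku-Hw)}{H+\bar K}. \tag{3.1}$$

*The last term vanishes if $\bar K^2D\le\varphi(0)vH^2$. In particular, if $\varphi(0)>0$, then $|Ef^*-\theta|\le b_n$ for all large $n$.*

Apart from the amendments and the last term of (3.1), this is Theorem 3.1 of PV. Section 5 shows that none of these five changes can be omitted.

### 3.3. Choice of the Bandwidth

Take $H=nh$, where $h=h_n\to0$ and $nh\to\infty$, and put $\varrho=\min(q+1+\gamma_x,\,p+\gamma_f)$. Then $m,t=O(n)$, $\beta=O(h^\varrho)$ and $\mu=O(h)$. If $\sum_r\varphi(r)<\infty$, letting $l\to\infty$ in Theorem 3.1 gives

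$$E(f^*-\theta)^2=O\big(h^{2\varrho}+(nh)^{-1}\big),\qquad |Ef^*-\theta|=O\big(h^\varrho+(nh)^{-3/2}\big).$$

Thus $h\asymp n^{-1/(2\varrho+1)}$ gives a mean square error of order at most $n^{-2\varrho/(2\varrho+1)}$. This removes the logarithmic factor that PV obtain for stable autoregressive noises.

## 4. TRUNCATED SEQUENTIAL ESTIMATION

### 4.1. The Procedure and Its Properties

**Definition 4.1.** Fix a sample size $N$ and a number $\theta_0$. The truncated plan stops at $\tau\wedge N$. Its estimator is $f_N^*=f^*$ if $\tau\le N$, and $f_N^*=\theta_0$ otherwise.

**Theorem 4.1.** *Let Assumptions (f), (X), (Δ) and (K) hold.*

1. *If $Nha>H$, then*
$$E(f_N^*-\theta)^2\le R^2(N,N)+(\theta_0-\theta)^2\frac{vNh}{(Nha-H)^2}.$$
2. *Let $h=h_N\to0$, $Nh_N/\log N\to\infty$ and $H=cNh_N$, where $0<c<c_x^0$. Then, almost surely, $\limsup_N\tau/N\le c/c_x^0<1$, and so $f_N^*=f^*$ for all large $N$.*

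### 4.2. Comparison with the Original Bounds

**Corollary 4.1.** *Let Assumptions (f), (X), (Δ) and (K) hold, with $h\le1$, $Nha>H$ and (A1)–(A4). If $\theta_0=C_{f,0}/2$ and $\theta\ge0$, then*

$$E(f_N^*-\theta)^2\le\bar V(N,N)+\frac{C_3C_{f,0}^2Nh}{4(Nha-H)^2}. \tag{4.1}$$

*For $\theta$ of arbitrary sign, the same holds with the last term multiplied by 9.*

Inequality (4.1) is the first assertion of PV's Theorem 4.1. They omit the sign condition, which Example 5.5 shows is needed.

Their second assertion is the case $H=cNh_N$ with $c=c_x^0-\kappa h_{n_0}^{q+\gamma_x}-\alpha^{-1/2}>0$ and $N\ge n_0$. It follows from (4.1) because then $Nha-H\ge Nh\alpha^{-1/2}$.

Their third assertion assumes $\sum_Nh_N^{1-r}N^{-r/2}<\infty$ for some $r>2$. This forces $Nh_N\ge N^{(r-2)/(2r-2)}$ for large $N$, so part 2 of our Theorem 4.1 applies. Here we read their limit as an upper limit, and their coincidence of estimators as holding eventually, almost surely.

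## 5. EXAMPLES

Throughout, $x^0=0$, $\gamma_f=\gamma_x=1$, and the $x_i$ are i.i.d. with density $g$. Unless stated otherwise, $q=0$, $g$ is Lipschitz and the noises are zero. Any pair $(h,H)$ with $h\le1$ and $a>0$ can be the first term of PV's sequences. Examples 5.2–5.4 each omit one amendment and keep the others.

### 5.1. The Bias Assertion

**Example 5.1.** Let $p=1$, $f(x)=x$, and let $g$ be a positive constant near 0. Take $K=1/6$ on $[-2,0)$, $K=2/3$ on $[0,1]$, and $K=0$ elsewhere. Then $\int K=1$ and $\int zK=0$.

For $H=1/6$ the procedure stops at the first $x_i\in[-h,2h]$, and $f^*=x_\tau$. For small $h$ the bias is exactly $h/2$. However, $b_n=O(h^2)$, with or without the amendments. Adding independent centered noises of variance $h^4$ changes neither conclusion.

### 5.2. The Constants

**Example 5.2 (A1 and A2).** Let $H\to\infty$ with $h$ fixed. The strong law gives $f^*-\theta\to B:=E[k_1(f(x_1)-\theta)]/Ek_1$, while $V_n\to4\bar\beta^2/a^2$. By Fatou's lemma, the bound $V_n$ requires $|B|\le2\bar\beta/a$. This fails in each of the following cases.

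(i) Take $K=\chi_{[-1/2,1/2]}$, $p=0$, $f(x)=L|x|$ and $g$ constant near 0. Then $B=Lh/4$. Without the factor $L_f$, the number $\bar\beta$ does not depend on $L$.

(ii) Take the same $K$, $p=1$, $f(x)=x$ and $g(x)=g(0)+3x$ near 0. Then $B=3K_2h^2/g(0)$. Without the factor $L_x$, choosing $C_{f,1}=1$ and $L_f$, $h$ small makes $2\bar\beta/a$ close to $2K_2h^2/g(0)$.

(iii) Take $p=0$, $q=2$, $f(x)=|x|$ and $K(z)=\frac38(3-5z^2)\chi(|z|\le1)$. Let $g(x)=h^{5/2}+x^2$ on a fixed neighborhood of 0, extended with $L_x$ bounded as $h\to0$. Without (A2) we may take $c_x^0=C_{x,0}=h^{5/2}$. Then $a\sim h^{5/2}$ and $\bar\beta/a=O(h)$, whereas $B\sim-h^{1/2}/16$.

Design (iii) also violates $E\tau^2\le t_n^2$. For $H=1$, Wald's identity gives $E(S_\tau-\tau Ek_1)^2=\operatorname{Var}(k_1)E\tau\ge\operatorname{Var}(k_1)/Ek_1\asymp h^{-1/2}$, so $E(ah\tau)^2\to\infty$. Shrinking the regressors and $h$ by a common factor preserves $\tau$, $ah$ and $\bar\rho$, and can make $hm\le1$. Then $aht_n=O(1)$.

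**Example 5.3 (A3).** Let $f=0$, and let all $\delta_i$ equal one centered variable of variance 1, independent of the regressors. Then $\varphi\equiv1$ and the mean square error is 1. With $\Lambda=K_0\bar K$ and $l=1$,

$$V_n\to\frac{4K_0\bar Kh}{(ah)^2}+\frac{4\bar\beta^2}{a^2}\qquad\text{as }H\to\infty.$$

Shrinking the regressors and $h$ by a common factor preserves $ah$ and makes the first term arbitrarily small. Choosing $C_{f,r}$ and $L_f$ small does the same for the second.

**Example 5.4 (A4).** Let $p=6$, $f(x)=x^7/7!$, $L_f=h=1$ and $H=49$. The numbers $C_{f,0},\dots,C_{f,6}$ may be taken negligibly small.

Start from the Legendre kernel $\sum_{r\le6}(r+\frac12)P_r(0)P_r(z)$ on $[-1,1]$, which is bounded by $49/2$. For large $T$, add the value 49 on $[T,T+T^{-7}]$. Restore the moment conditions by adding a polynomial of size $O(1/T)$ on $[-1,1]$. Then $\bar K=49$, $K_7=O(1)$, $K_{14}\sim49T^7$ and $K_{15}=O(T^8)$. Let $g$ be a trapezoid equal to its maximum $T^{-2}$ on $[-T-1,T+1]$, with $L_x=O(T^{-4})$.

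With probability at least $T^{-7}/3$, the first $-x_i$ to fall in $[-1,1]\cup[T,T+T^{-7}]$ falls in the second interval, and the procedure then stops. Hence the mean square error is at least $T^7/(3\cdot7!^2)$. With the printed $C_{f,7}$, however,

$$V_n=\frac{4C_4}{49a}+O(T^2)\sim\frac{128\cdot49}{6!^2}\cdot\frac{T^7}{7!^2}<0.013\,\frac{T^7}{7!^2}.$$

### 5.3. The Sign in the Truncated Bound

**Example 5.5.** Let $p=0$, $f\equiv-1$, $C_{f,0}=1$, $\theta_0=1/2$ and $K=\chi_{[-1/2,1/2]}$. Let $g$ equal its maximum $C=c_x^0$ near 0. Take $h=N^{-1/2}$ and $H=Nha-\sqrt{CNh}$.

The sum $S_N$ is binomial, and the central limit theorem gives $P(\tau>N)\to\Phi(-1)$, where $\Phi$ is the standard normal distribution function. The mean square error tends to $\frac94\Phi(-1)>0.35$, but the right side of (4.1) tends to $1/4$.

## 6. CONCLUSION

Under the assumptions of PV, the duration, bias and mean square error of the stopped estimator follow from five one-step estimates and Wald's identities. The resulting bounds imply the original ones after the corrections shown to be needed in Section 5. They also give the rate $h^{2\varrho}+(nh)^{-1}$ whenever $\varphi$ is summable.

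## 7. APPENDIX

### 7.1. Proof of Theorem 3.1

Write $E_i=E(\cdot|\mathcal F_i)$, let $\|\cdot\|$ be the $L_2$-norm, and put $g_i=k_i(f(x_i)-\theta)$.

**One observation.** We claim that

$$\begin{gathered}ah\le E_{i-1}k_i\le Ah,\qquad E_{i-1}|k_i|\le\mu,\qquad E_{i-1}k_i^2\le vh,\\ |E_{i-1}g_i|\le\beta h,\qquad E_{i-1}g_i^2\le Dh.\end{gathered} \tag{7.1}$$

Each of these expectations is $h$ times an integral against $f_{i-1}(x^0-hz)\,dz$. Taylor's formula gives

$$f_{i-1}(x^0-hz)=T_x(z)+r_x(z),\qquad f(x^0-hz)-\theta=T_f(z)+r_f(z).$$

Here $T_x$ and $T_f$ are polynomials of degrees at most $q$ and $p$, with $T_x(0)=f_{i-1}(x^0)$ and $T_f(0)=0$. The remainders satisfy

$$|r_x|\le\frac{L_x}{q!}|hz|^{q+\gamma_x},\qquad |r_f|\le\frac{L_f}{p!}|hz|^{p+\gamma_f}.$$

By (K), $\int KT_x=T_x(0)$, which gives the first estimate. Also $\int KT_fT_x=0$, so

$$E_{i-1}g_i=h\int K(z)\big[T_f(z)r_x(z)+r_f(z)f_{i-1}(x^0-hz)\big]dz,$$

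which gives the fourth. The other three follow from $f_{i-1}\le C$, $|K|\le\bar K$ and the bounds on $T_f$ and $r_f$.

**Wald's identities.** Let $\sigma$ be an $(\mathcal F_i)$-stopping time with $E\sigma<\infty$, and let $(\xi_i)$ be adapted with $E_{i-1}\xi_i^2\le s$. Then $M_\sigma(\xi)=\sum_{i\le\sigma}(\xi_i-E_{i-1}\xi_i)$ satisfies

$$EM_\sigma(\xi)=0,\qquad EM_\sigma^2(\xi)\le E\sum_{i\le\sigma}\xi_i^2\le sE\sigma. \tag{7.2}$$

Indeed, $\{i\le\sigma\}\in\mathcal F_{i-1}$. Hence the variables $\chi(i\le\sigma)(\xi_i-E_{i-1}\xi_i)$ are centered and orthogonal, with variances at most $E\chi(i\le\sigma)\xi_i^2\le sP(i\le\sigma)$. Their series therefore converges in $L_2$.

**The duration.** By (7.1), for every finite $\sigma$,

$$ah\sigma\le S_\sigma-M_\sigma(k)\le Ah\sigma. \tag{7.3}$$

Take $\sigma=\tau\wedge N$. Since $S_\sigma\le H+\bar K$, taking expectations gives $E(\tau\wedge N)\le m$. Letting $N\to\infty$, we get $E\tau\le m$, and in particular $\tau<\infty$ a.s.

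Now take $\sigma=\tau$. Since $S_\tau\ge H$, the right inequality in (7.3) gives $H\le AhE\tau$. Since $S_\tau\le H+k_\tau$, the left one gives

$$ah\tau\le\big(H-M_\tau(k)\big)+k_\tau .$$

By (7.2), $M_\tau(k)$ is centered with variance at most $\rho^2$, and $Ek_\tau^2\le E\sum_{i\le\tau}k_i^2\le\rho^2$. The triangle inequality yields $ah\|\tau\|\le\sqrt{H^2+\rho^2}+\rho$. This proves assertion 1.

**The numerator.** In this step $\sigma$ is any stopping time, and $m,t$ are any numbers with $E\sigma\le m$ and $\|\sigma\|\le t$. By (1.1),

$$\sum_{i\le\sigma}k_i(Y_i-\theta)=G+M+W,$$

where

$$G=\sum_{i\le\sigma}E_{i-1}g_i,\qquad M=M_\sigma(g),\qquad W=\sum_{i\le\sigma}k_i\delta_i .$$

We claim that

$$|G|\le\beta h\sigma,\qquad EM=EW=0,\qquad\|M\|\le Hu,\qquad\|W\|\le Hw. \tag{7.4}$$

The statements about $G$ and $M$ follow from (7.1) and (7.2).

For $W$, put $\eta_i=k_i\chi(i\le\sigma)$ and $W_N=\sum_{i\le N}\eta_i\delta_i$. Each $\eta_i$ is bounded and $\mathcal F_i$-measurable, so (Δ) gives

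$$EW_N=0,\qquad EW_N^2\le\sum_{i,j}\varphi(|i-j|)E|\eta_i\eta_j| .$$

The diagonal contributes at most $\varphi(0)vhm$. For $i<j$, conditioning on $\mathcal F_{j-1}$ gives

$$E|\eta_i\eta_j|\le\mu E\big[|k_i|\chi(j\le\sigma)\big]\le\min\big\{\mu^2P(i\le\sigma),\ \mu\bar KP(j\le\sigma)\big\}.$$

The first bound in the minimum uses $\chi(j\le\sigma)\le\chi(i\le\sigma)$ and a second conditioning, on $\mathcal F_{i-1}$. Apply it when $j-i<l$, and apply the second bound when $j-i\ge l$. Since

$$\sum_iP(i\le\sigma)\le m,\qquad 2\sum_j(j-1)P(j\le\sigma)=E\sigma(\sigma-1)\le t^2,$$

we obtain $EW_N^2\le H^2w^2$. Finally, $W_N\to W$ a.s., so Fatou's lemma and uniform integrability complete the proof of (7.4).

**Mean square error and bias.** Take $\sigma=\tau$. Then $f^*-\theta=(G+M+W)/S_\tau$ and $H\le S_\tau\le H+\bar K$. The triangle inequality and (7.4) give $\|f^*-\theta\|\le R(m,t)$, which is assertion 3.

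Since $M+W$ is centered,

$$Ef^*-\theta=E\frac G{S_\tau}-E\Big[(M+W)\Big(\frac1H-\frac1{S_\tau}\Big)\Big],\qquad 0\le\frac1H-\frac1{S_\tau}\le\frac{\bar K}{H(H+\bar K)} .$$

With (7.4), this gives assertion 2. ∎

### 7.2. Proof of Theorem 4.1

Apply (7.4) with $\sigma=\tau\wedge N$ and $m=t=N$. On $\{\tau\le N\}$ we have $|f_N^*-\theta|\le|G+M+W|/H$, so this event contributes at most $R^2(N,N)$. On its complement $S_N<H$, and (7.3) gives $-M_N(k)>Nha-H$. By Chebyshev's inequality and (7.2), the probability of this is at most $vNh/(Nha-H)^2$. This proves assertion 1.

For assertion 2, fix $s\in(c/c_x^0,1)$. Choose $\lambda\in(0,1/\bar K]$ with $s(c_x^0-\lambda v)>c$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, (7.1) gives

$$E_{i-1}e^{-\lambda k_i}\le e^{-\lambda h(a-\lambda v)}.$$

Put $j=\lceil sN\rceil$. As $a\to c_x^0$, there is $\varepsilon>0$ such that, for large $N$,

$$P(\tau>j)\le e^{\lambda H}Ee^{-\lambda S_j}\le e^{-\lambda Nh[s(a-\lambda v)-c]}\le e^{-\varepsilon Nh}.$$

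These probabilities are summable. Apply the Borel–Cantelli lemma and let $s\downarrow c/c_x^0$ along a sequence. ∎

### 7.3. Proof of Corollaries 3.1 and 4.1

Only constants have to be compared. We have $v=C_3$ and $\rho\le\bar\rho$, so $t\le t_n$. Since $h\le1$, we have $\beta\le\bar\beta$. Next,

$$\mu^2\le\mu\bar K\le\Lambda h,\qquad \sum_{1\le r<l}\varphi(r)\le\gamma_\delta\varphi(0)l,\qquad \varphi(l)=\gamma_\delta\varphi(l),$$

so $w\le\bar w$ at equal arguments.

In the definition of $D$, use $K^2\le\bar K|K|$ and bound the square of the sum by $p+1$ times the sum of squares. By (A4), the result is at most one quarter of the terms of $C_4$ with $j=0$. Thus $D\le C_4/4$.

By the Cauchy–Schwarz inequality, for all $m,t>0$,

$$R^2(m,t)\le\frac{4\beta^2h^2t^2}{H^2}+4u^2+2w^2\le\bar V(m,t).$$

Since $\bar V$ is non-decreasing in $t$, the mean square error bound of Corollary 3.1 follows. Corollary 4.1 follows too, because $|C_{f,0}/2-\theta|$ is at most $C_{f,0}/2$ for $\theta\ge0$ and at most $3C_{f,0}/2$ in general.

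Finally, (3.1) follows from the identity

$$\frac{\bar K(u+w)}{H+\bar K}=w+\frac{\bar Ku-Hw}{H+\bar K}.$$

As $H^2w^2\ge\varphi(0)vhm$, the condition $\bar K^2D\le\varphi(0)vH^2$ implies $\bar Ku\le Hw$. If $\varphi(0)>0$, this condition holds for large $n$, since $D$ is bounded for $h\le1$ and $H_n\to\infty$. ∎

## REFERENCES

- Arkoun, O. (2010). Sequential Adaptive Estimators in Nonparametric Autoregressive Models, arXiv:1004.5199.
- Borisov, V.Z., and Konev, V.V. (1977). On Sequential Estimation of Parameters in Discrete-time Processes, *Automation and Remote Control* 10: 58–64 (in Russian).
- Bozzi, T. (2026). Regenerative Rejection Sampling, arXiv:2603.12299.
- Chow, Y.S., Robbins, H., and Teicher, H. (1965). Moments of Randomly Stopped Sums, *Annals of Mathematical Statistics* 36: 789–799.
- Delattre, S., and Gaïffas, S. (2010). Nonparametric Regression with Martingale Increment Errors, arXiv:1010.6209.
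- Freedman, D.A. (1975). On Tail Probabilities for Martingales, *Annals of Probability* 3: 100–118.
- Gut, A. (2009). *Stopped Random Walks*, 2nd ed., New York: Springer.
- Hart, J.D. (1996). Some Automated Methods of Smoothing Time-dependent Data, *Journal of Nonparametric Statistics* 6: 115–142.
- Meketon, M.S., and Heidelberger, P. (1982). A Renewal Theoretic Approach to Bias Reduction in Regenerative Simulations, *Management Science* 28: 173–181.
- Politis, D.N., and Vasiliev, V.A. (2013). Non-parametric Sequential Estimation of a Regression Function Based on Dependent Observations, *Sequential Analysis* 32(3): 243–266.
- Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*, New York: Springer.
- Vasiliev, V.A. (2014). A Truncated Estimation Method with Guaranteed Accuracy, *Annals of the Institute of Statistical Mathematics* 66(1): 141–163.
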